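# The Exact Approximation Threshold for Joint Agent Selection and Secret Inference in Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well one can jointly select sensing agents and synthesize their decentralized policies to infer a secret property of an uncontrolled environment. Suppose that at most a fraction $\epsilon$ of what a team learns about the environment is irrelevant to the secret. We prove that the approximation threshold is
$$\rho(\epsilon)=\frac{(1-\epsilon)(e-1)}{e-\epsilon}.$$
Every smaller ratio is attained by solving polynomially many single-agent perception problems, and the algorithm need not know which secret is to be inferred. The approximation problem is PSPACE-complete below the threshold, as it is for one agent. Above the threshold it is NEXP-complete, as hard as solving a general Dec-POMDP exactly. The hardness holds for explicitly tabulated models with a constant number of agents that each make one decision. On those models, every smaller ratio is attained in randomized polynomial time, up to a small additive error. For trajectory estimation, $\epsilon=0$ and the threshold is $1-1/e$. The main technical ingredient is a multi-prover proof system for NEXP whose referee is an uncontrolled Markov chain with polynomially many states.

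## 1 Introduction

Sensor teams are often deployed to answer a specific question about their environment, such as whether a vehicle is hostile or which regions it visited. The designer must choose the sensors and give each a policy that uses only its own observations. Planning all policies together is a decentralized partially observable Markov decision process (Dec-POMDP), which is far harder than planning for one agent. Practical methods therefore optimize one agent at a time.

Shi, Suttle, Dorothy and Fu [24] developed this approach for mutual information objectives. Their greedy algorithm, IMAS², has ratio $1-1/e$ for trajectory estimation provided that successive marginal gains differ by a factor of at most $(k+1)/k$, where $k$ is the team size. For secret inference they show that the objective is $\epsilon$-approximately submodular, and they leave a guarantee in terms of $\epsilon$ open. This paper answers the question behind their work: "How much of the optimal information can be obtained by planning for one agent at a time, and when does the full difficulty of decentralized planning return?"

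**Related work.** Mutual information is submodular when observations are conditionally independent given the target [19]. Choosing one policy per agent is a matroid constraint. Under such a constraint greedy selection has ratio $1/2$ [16], while continuous greedy [8] and the local search of Filmus and Ward [15] reach $1-1/e$. Feige [13] showed that exceeding $1-1/e$ is NP-hard. That bound says little here, because a single-agent solver already solves a PSPACE-hard problem. Recent greedy methods for multi-agent MDPs with submodular rewards guarantee ratios of at most $1/2$ [9, 25].

Secret inference is not submodular, since two observations can be useless separately and informative together. Approximate submodularity alone gives no constant ratio in the value oracle model [18]. Levine and How [20] restore submodularity by enlarging the target, and derive a performance bound that can be computed online. We also optimize an enlarged target, and show that this is optimal in the worst case.

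Exact Dec-POMDP planning is NEXP-complete [7], even under small departures from independence [1]. Rabinovich, Goldman and Rosenschein [21] used multi-prover proofs to extend hardness to approximation in general models. Multi-prover verifiers with little memory are also known [14], but they read the provers' messages. Our environment never sees an action, and each agent's dynamics are independent of everything else.

**Our contributions.** First, we attain every ratio below $\rho(\epsilon)$ with polynomially many single-agent optimizations and no condition on marginal gains. The algorithm uses the potential of Filmus and Ward. The analysis for a non-submodular secret is new, and it improves on the ratio $(1-\epsilon)(1-1/e)$ obtained by using their theorem as a black box.

Second, we prove that every ratio above $\rho(\epsilon)$ is NEXP-hard. Unless PSPACE = NEXP, no polynomial number of single-agent optimizations can exceed the threshold, even if each is solved exactly.

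Finally, we show that every positive ratio is NEXP-hard if the secret is unrestricted or the dynamics are coupled. This classifies all three objectives in [24]. We also show that greedy selection on the secret itself has no constant ratio for any $\epsilon>0$.

**Assumptions and Scope.** Except in Proposition 3(ii), we use the independence assumptions of [24]. The threshold is a worst-case statement, and the constant number of agents in the hard instances grows as the ratio approaches $\rho(\epsilon)$. We do not classify the ratio $\rho(\epsilon)$ itself. The guarantee requires nearly optimal single-agent solutions, which policy gradient methods do not certify.

## 2 Preliminary

**Notations.** We write $[k]=\{1,\dots,k\}$ and measure information in bits. For a set $B$, the sets $B+u$ and $B-u$ are obtained by adding and removing $u$. The random subset $B_p$ keeps each element independently with probability $p$. For a set function $F$, let $F(u\mid B)=F(B+u)-F(B)$. The function is *monotone* if these gains are nonnegative, and *submodular* if $F(u\mid B)\ge F(u\mid B')$ whenever $B\subseteq B'$ and $u\notin B'$.

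A model has a horizon $T$, a set of $N$ agents, and the following finite components:

- an environment Markov chain with trajectory $X=S_{e,0:T}$;
- for each agent $i$, a local state with an initial distribution and transitions $P_i(s_i'\mid s_i,a_i)$;
- for each agent $i$, an observation function $E_i(o_i\mid s_e,s_i)$;
- a secret $Z$, which is a function of $X$.

**Assumption 1.** The initial states are independent. All transitions, observations and action choices use independent randomness.

A policy maps an agent's own history to a distribution over its actions. The *record* $Y_u$ of a pair $u=(i,\pi)$ is the sequence of observations and actions of agent $i$ under policy $\pi$. A *team* is a set of pairs with distinct agents.

By Assumption 1, the records of a team are conditionally independent given $X$. We define the joint law for any finite set $B$ of pairs by the same conditional independence, so a repeated agent is treated as an independent copy. Let
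$$F(B)=I(X;Y_B),\qquad G(B)=I(Z;Y_B),\qquad U(B)=I(X;Y_B\mid Z).$$
The chain rule gives $F=G+U$. We call $U$ the *nuisance information*. Given a budget $k\le N$, let $\mathrm{OPT}$ be the supremum of $G$ over teams of size $k$.

A model has *nuisance level at most* $\epsilon$ if $U(K)\le\epsilon F(K)$ for every team $K$. This is the parameter of [24], taken over all policies. Trajectory estimation, where $Z=X$, has level $0$.

In complexity statements, all probabilities are listed in rational tables, $T$ is unary, and $Z$ is given by a Boolean circuit. A model is *single-move* if there is a time $\tau$ such that each local state is a fixed function of time up to $\tau$, and afterwards a fixed function of time and the agent's action at $\tau$. Such an agent watches for a while and then makes one choice that matters.

## 3 The Threshold for Multi-Agent Secret Inference

We state approximation as a gap problem.

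**Problem 1.** Fix $\epsilon\in[0,1]$ and $\alpha\in(0,1)$. Given a model of nuisance level at most $\epsilon$, a budget $k$, and a rational $\theta>0$, distinguish $\mathrm{OPT}\ge\theta$ from $\mathrm{OPT}<\alpha\theta$.

**Theorem 1.** *Let $\rho(\epsilon)=(1-\epsilon)(e-1)/(e-\epsilon)$.*

*(a) If $\alpha<\rho(\epsilon)$, Problem 1 is PSPACE-complete. It is PSPACE-hard already for one agent.*

*(b) If $\alpha>\rho(\epsilon)$, Problem 1 is NEXP-complete. It is NEXP-hard already for single-move models with deterministic sensors in which $N=k$ and the numbers of actions and observations are constants.*

*Proof.* Sections 4 and 5 give the ingredients, and the appendix combines them. ∎

**Corollary 1.** *Unless PSPACE = NEXP, no polynomial-space method whose policies can be computed in polynomial space guarantees a constant ratio above $\rho(\epsilon)$.*

*Proof.* By Proposition 1 below, such policies can be evaluated in polynomial space. A ratio $\alpha'>\rho(\epsilon)$ would then decide Problem 1 for every $\alpha\in(\rho(\epsilon),\alpha')$. ∎

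The positive result starts from the following fact. Although $G$ is not submodular, its distance from the optimum is controlled by the gains of $F$.

**Lemma 1.** *The functions $F$ and $U$ are monotone and submodular, and $G$ is monotone. For all finite sets of pairs $B$ and $K^\star$,*
$$\sum_{u\in K^\star}F(u\mid B)\ge G(K^\star)-G(B).$$

*Proof.* See appendix. ∎

## 4 Attaining the Threshold with Single-Agent Planning

### 4.1 Approximation Algorithm and Performance Guarantee

Each agent plans as though its teammates' records might be lost. Following [15], draw a retention probability $p\in[0,1]$ with density $w(p)=e^p/(e-1)$. For $u\notin B$, define
$$\varphi(u\mid B)=\int_0^1w(p)\,\mathbb E\,F(u\mid B_p)\,dp=I(X;Y_u\mid B_p,Y_{B_p}).$$
Maximizing $\varphi$ over one agent's policy is the inner problem of IMAS², with teammates' records randomly erased.

Let $\zeta\ge0$. Given a team $B$ and an agent $j$ outside it, a *$\zeta$-solver* returns a pair $u=(j,\pi)$ that maximizes $\varphi(u\mid B)$ up to additive error $\zeta$. We write $\hat F$ and $\hat\varphi$ for evaluations with error at most $\zeta$.

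**Algorithm 1.** Input: a budget $k$, an accuracy $\eta\in(0,1]$, and a $\zeta$-solver.

1. Call the solver for every agent with $B=\varnothing$. Take the returned pair with the largest $\hat F$, and extend it arbitrarily to a team $K$ of size $k$.
2. For each $v\in K$ and each agent $j$ outside $K-v$, including the agent of $v$, call the solver on $(K-v,j)$ to obtain $u$. If
$$\hat\varphi(u\mid K-v)-\hat\varphi(v\mid K-v)>\eta\hat F(K)/k+9\zeta,$$
replace $K$ by $K-v+u$ and restart this step.
3. When no exchange applies, return $K$.

**Theorem 2.** *Algorithm 1 makes $O(Nk^2\log^2(2k)/\eta)$ solver calls. Simultaneously for every secret $Z$, its output satisfies*
$$\mathrm{OPT}\le(1+\eta)F(K)+\frac{G(K)}{e-1}+13k\zeta. \tag{1}$$
*In particular, if $U(K)\le\epsilon F(K)$, then*
$$G(K)\ge\frac{\rho(\epsilon)}{1+\eta}\,\mathrm{OPT}-13k\zeta. \tag{2}$$

*Proof.* See appendix. ∎

**Remark 1.** Inequality (2) needs the nuisance fraction only for the returned team, where it can be evaluated. The theorem also holds when each agent is restricted to a policy class, such as a neural architecture, with the solver and $\mathrm{OPT}$ restricted to the same classes.

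### 4.2 Policy Synthesis

A policy table can have exponential size. We therefore represent a policy by a program that computes its next action and may call the programs of earlier policies.

**Proposition 1.** *Deterministic policies attain $\mathrm{OPT}$. For $\zeta>0$, Algorithm 1 and the policies it returns can be run in space polynomial in the model size, $1/\eta$ and $\log(1/\zeta)$. For any team whose action probabilities are computable in polynomial space, $G$ can be computed to polynomially many bits in polynomial space.*

*Proof.* See appendix. ∎

On the class used for the hardness result, the algorithm is much faster.

**Proposition 2.** *Fix $N$ and $\eta$. For single-move models, a randomized algorithm returns, with probability at least $0.99$, a team satisfying (1) and (2). The algorithm and its randomized policies run in time polynomial in the model size and $1/\zeta$.*

*Proof.* See appendix. ∎

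## 5 Hardness Beyond the Threshold

### 5.1 Games Refereed by a Markov Chain

The usual verifier for NEXP stores polynomially many bits, so tabulating it takes exponentially many states. We need a referee that sends long questions, remembers only logarithmically many bits of them, and receives no feedback.

A *Markov label game* for $k$ players consists of an explicitly tabulated Markov chain $Q=Q_{0:\tau}$, signal maps $\sigma_i$, an answer set $\Sigma$, a label set $\Lambda$, and label maps $\ell_i$. Player $i$ sees $\sigma_i(Q_0),\dots,\sigma_i(Q_\tau)$, gives one answer $a_i\in\Sigma$, and is assigned the label $\ell_i(Q_\tau,a_i)\in\Lambda$. The length $\tau$ is unary.

**Theorem 3.** *For every $k\ge2$ and $\delta>0$, there are fixed finite signal, answer and label sets for which it is NEXP-hard to distinguish the following Markov label games.*

- *YES: some strategies make all $k$ labels equal with probability $1$.*
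- *NO: under all strategies, the labels are pairwise distinct with probability at least $1-\delta$.*

*Proof.* See appendix. ∎

The proof uses an algebraic PCP whose queries can be produced one coordinate at a time. The referee cannot remember which test it is running. The prover therefore proves a statement about an error-correcting encoding of the referee's coins, and the referee keeps only the few bits of that encoding that the test will read.

### 5.2 From Games to Secret Inference

Given a game and integers $s\ge0$ and $T_1\ge1$, we build a model with $N=k$ and $T=\tau+T_1$. Up to time $\tau$, the environment runs $Q$ with a clock, and the agents observe their signals. Each local state counts to $\tau$ and then permanently stores the action $a_i$ taken at that time. Write $\ell_i=\ell_i(Q_\tau,a_i)$.

At each later step the environment retains $Q_\tau$ and draws fresh, independent, uniform data:

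- a bit $W_\xi$ for each of the $C=k^{|\Lambda|}$ points $\xi\in[k]^\Lambda$;
- a message $V_i\in\{0,1\}^s$ for each agent $i$;
- a pad $R_\ell\in\{0,1\}^s$ for each label $\ell$.

Agent $i$ observes the string $V_i\oplus R_{\ell_i}$ and the values of the bits $W_\xi$ with $\xi_{\ell_i}=i$, listed in lexicographic order. The secret $Z$ consists of $Q$ and all the $W$ and $V$ data. Only the pads are excluded.

The $W$ bits form the partition system of Feige [13]. Equal labels cover all of them, while distinct labels cover about a $1-1/e$ fraction. The pads add a second loss. Agents with the same label reveal differences of their messages, while agents with distinct labels reveal nothing about their messages.

**Lemma 2.** *Let $K$ be a team of $m$ agents in this model. Let $m_\ell$ be the number of its agents with label $\ell$, let $D$ be the number of distinct labels, and let $\Gamma=1-\prod_\ell(1-m_\ell/k)$. Then*
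$$U(K)=T_1s\,\mathbb E[D],\qquad 0\le G(K)-T_1\,\mathbb E\big[C\Gamma+s(m-D)\big]\le H(Q).$$

*Proof.* See appendix. ∎

Choosing $s$ as large as the nuisance level permits gives the ratio $\rho(\epsilon)$.

### 5.3 Unrestricted Secrets and Coupled Dynamics

**Proposition 3.** *Fix $\delta\in(0,1)$. The following problems are NEXP-hard for two agents.*

*(i) Under Assumption 1, with a one-bit secret, distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\le\delta$.*

*(ii) When transitions may depend on the joint action, approximate the maximum information about the joint state trajectory within ratio $\delta$.*

*Proof.* See appendix. ∎

## 6 Example

The following example shows why Algorithm 1 optimizes $F$ even though the goal is $G$. Fix $\epsilon>0$ and $k\ge2$, and let $n=\lceil k/\epsilon\rceil$. The environment holds independent uniform strings: $W$ has $n$ bits, each of $R,V_1,\dots,V_k$ has $k$ bits, and each of $D_1,\dots,D_k$ has one bit. The secret is everything except $R$.

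There are $2k$ passive agents. For $i\in[k]$, a *masked* agent sees $(W,V_i\oplus R)$ and a *plain* agent sees $(W,D_i)$. Every nonempty team has $U\le k$ and $F\ge n$, so the nuisance level is at most $\epsilon$.

Run IMAS² on $G$. In the first round, a plain agent gains $n+1$ bits and a masked agent gains $n$. In every later round the gains are $1$ and $0$. It therefore selects all plain agents and obtains $n+k$ bits. The optimal team consists of all masked agents and obtains $n+k(k-1)$ bits. For every fixed $\epsilon>0$, the ratio tends to zero as $k$ grows.

In Algorithm 1, a masked agent has a gain $\varphi$ that is $k-1$ larger than that of a plain agent. With $\zeta=0$ and $\eta<k(k-1)/(n+k^2)$, the algorithm returns the optimal team. For $\epsilon=0.1$ and $k=100$, it obtains $10{,}900$ bits, compared with $1{,}100$ for greedy selection.

## 7 Conclusion

Single-agent planning secures every fraction below $\rho(\epsilon)$ of the optimal information about a secret. Guaranteeing any larger constant fraction is NEXP-complete, even for a fixed number of agents that each make one decision. In the worst case, the best way to plan for a secret with single-agent solvers is to plan for the whole trajectory while allowing for the loss of teammates' records.

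The exact threshold for each small team size is left open. It would also be useful to find structural conditions that give guarantees when $\epsilon$ is close to $1$, as is typical for a one-bit secret of a long trajectory. Proposition 3 shows that some such condition is needed.

## A Proofs of Propositions, Lemmas, and Theorems

**Proof of Lemma 1.** Let $u\notin B$. Since $Z$ is a function of $X$ and records are conditionally independent given $X$,
$$U(u\mid B)=I(X;Y_u\mid Z,Y_B)=H(Y_u\mid Z,Y_B)-H(Y_u\mid X).$$
The middle expression is nonnegative, and the last is nonincreasing in $B$. Thus $U$ is monotone and submodular. Taking $Z$ constant gives the same for $F$. The chain rule shows that $G$ is monotone.

Using submodularity of $F$, monotonicity of $U$, and monotonicity of $G$ in turn,
$$\sum_{u\in K^\star}F(u\mid B)\ge F(K^\star\cup B)-F(B)\ge G(K^\star\cup B)-G(B)\ge G(K^\star)-G(B).\qquad∎$$

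**Proof of Theorem 2.** *Number of calls.* Define the potential of [15],
$$\Phi(B)=\int_0^1\frac{w(p)}p\,\mathbb E\,F(B_p)\,dp.$$
For $u\notin B$ we have $\Phi(B+u)-\Phi(B)=\varphi(u\mid B)$. Let $F_1=\sup_uF(\{u\})$. Then $0\le\varphi\le F_1$, so $\Phi(K)\le kF_1$. Since $w\le2$ and $\mathbb EF(K_p)\le\min(1,kp)F(K)$, we also have $\Phi(K)\le2(1+\ln k)F(K)$.

After allowing for evaluation errors, each exchange increases $\Phi$ by more than $\eta F(K)/k+6\zeta$. It therefore multiplies $\Phi$ by at least $1+\eta/(2k(1+\ln k))$. If any exchange occurs, then $F_1>6\zeta$, and the initial potential is at least $F_1-3\zeta>F_1/2$. Hence there are $O(k\log^2(2k)/\eta)$ exchanges. Each pass of Step 2 makes at most $Nk$ calls.

*Guarantee.* Put $\Delta=\eta F(K)/k+13\zeta$. At termination, for every $v\in K$ and every pair $u$ whose agent is outside $K-v$,
$$\varphi(u\mid K-v)\le\varphi(v\mid K-v)+\Delta. \tag{3}$$

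Let $K^\star$ be any team of size $k$. Choose a bijection $b:K^\star\to K$ that matches the pairs of every agent common to both teams. Then (3) applies to each $u\in K^\star$ with $v=b(u)$.

Define the polynomials $f(p)=\mathbb EF(K_p)$, $g(p)=\mathbb EG(K_p)$ and $h(p)=\mathbb EU(K_p)$, so that $f=g+h$. Differentiating with respect to each retention probability gives
$$f'(p)=\sum_{v\in K}\mathbb EF(v\mid K_p-v),\qquad h'(p)=\sum_{v\in K}\mathbb EU(v\mid K_p-v).$$
By Lemma 1,
$$\sum_{u\in K^\star}F(u\mid K_p-b(u))\ge\sum_{u\in K^\star}F(u\mid K_p)\ge G(K^\star)-G(K_p).$$
Take expectations, integrate against $w$, and apply (3). This gives
$$G(K^\star)\le\int_0^1w\,(f'+g)\,dp+k\Delta=\int_0^1w\,(g'+g)\,dp+\int_0^1w\,h'\,dp+k\Delta.$$

Since $w(g'+g)=(wg)'$ and $g(0)=0$, the first integral on the right equals $eG(K)/(e-1)$. Submodularity of $U$ makes $h'$ nonincreasing, while $w$ is increasing. Chebyshev's integral inequality therefore gives
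$$\int_0^1w\,h'\,dp\le\int_0^1w\,dp\int_0^1h'\,dp=U(K).$$
Thus $G(K^\star)\le F(K)+G(K)/(e-1)+k\Delta$, which proves (1).

For $\epsilon<1$, substitute $F(K)\le G(K)/(1-\epsilon)$ and use
$$\frac1{1-\epsilon}+\frac1{e-1}=\frac1{\rho(\epsilon)}$$
to obtain (2). For $\epsilon=1$, inequality (2) is trivial. ∎

**Proof of Proposition 1.** Given $X=x$, a record $y$ of agent $i$ has probability $\pi(y)L_i(y\mid x)$. Here $\pi(y)$ is the product of the action probabilities along $y$, and $L_i$ does not depend on the policy. The policy factors cancel in the posterior of $X$. Hence, for a team $B$,
$$H(X\mid Y_B)=\sum_{\mathbf y}\psi(\mathbf y)\prod_i\pi_i(y_i), \tag{4}$$
where products range over the agents of $B$, and
$$\psi(\mathbf y)=-\sum_xM(x,\mathbf y)\log\frac{M(x,\mathbf y)}{\sum_{x'}M(x',\mathbf y)},\qquad M(x,\mathbf y)=\Pr(x)\prod_iL_i(y_i\mid x).$$
Terms with $M(x,\mathbf y)=0$ are omitted. Grouping trajectories by their secret gives the same formula for $H(Z\mid Y_B)$.

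The weights $\pi(y)$ of a stochastic policy are an average of those of deterministic policies. Since (4) is multilinear in these weights, deterministic policies attain $\mathrm{OPT}$. Every sum has at most exponentially many terms, each computable to polynomially many bits in polynomial space. This proves the evaluation claim for $G$, and likewise for $F$ and $\varphi$.

For the solver, average (4) over the retained subset of $B$. This gives
$$\varphi((j,\pi)\mid B)=\text{constant}-\sum_y\pi(y)c(y),$$
where $c(y)$ can be approximated in polynomial space using calls to the policies in $B$. If agent $j$ has observation set $\mathcal O_j$, every policy satisfies $\sum_y\pi(y)=|\mathcal O_j|^{T+1}$. Fix a deterministic routine that computes $\hat c(y)$ with error at most $\zeta|\mathcal O_j|^{-(T+1)}/2$. An exact minimizer for $\hat c$ is then a $\zeta$-solver.

Backward induction finds this minimizer. Complete records have value $\hat c$, and a partial history $y$ has value $\mathrm{val}(y)=\min_a\sum_o\mathrm{val}(y,a,o)$, with ties broken lexicographically. Depth-first evaluation takes polynomial space, apart from calls to earlier policies.

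We store only the list of solver calls and exchanges, and recompute actions when needed. The arbitrary policies in Step 1 are taken to be constant. By Theorem 2, calls are nested to polynomial depth, so the total space is polynomial. ∎

**Proof of Proposition 2.** In a single-move model, a record determines the agent's local states. Given any collection of records, the posterior of $X$ is therefore the prior chain reweighted by one factor per time step. This is again a Markov chain. Its transitions, and hence its entropy, can be computed in polynomial time by the forward-backward recursion. The entropy is polynomially bounded and does not depend on the policies.

By (4), the solver need only choose agent $j$'s action at time $\tau$ from its observations $o=o_{0:\tau}$. Let $c(o,a)$ be the expected final posterior entropy, given $o$ and action $a$, when the posterior uses the record of $j$ and the retained teammate records. Then $\varphi$ is a constant minus the expectation of $c(o,a)$ under the policy.

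On seeing $o$, the new policy estimates each $c(o,a)$ by sampling. For each sample it draws $X$ given $o$, draws the retained teammates, runs their policies, simulates its own remaining observations, and computes the posterior entropy. It plays the action with the smallest average. By Hoeffding's inequality, polynomially many samples make the expected loss at most $\zeta$, including numerical error. This is a $\zeta$-solver.

The same sampling evaluates $F$ and $\varphi$, with total failure probability at most $0.01$. We stop if the exchange bound of Theorem 2 is exceeded. For fixed $N$ and $\eta$, this bound is constant. Each policy thus makes polynomially many calls to earlier policies, nested to constant depth, and all running times are polynomial. ∎

**Proof of Theorem 3.** All distances in this proof are relative Hamming distances. We use four published results.

- **Oracle satisfiability [4].** The following problem is NEXP-complete. Given a Boolean formula $B$, decide whether some $A:\{0,1\}^m\to\{0,1\}$ makes $B(x^0,x^1,x^2,x^3,A(x^1),A(x^2),A(x^3))$ true for all $x^0,\dots,x^3\in\{0,1\}^m$. Dummy variables make the four blocks equally long.
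- **Low-degree test [17, Theorem 13].** There is a constant $c_0$ with the following property for finite fields with $|\mathbb F|\ge c_0d$. Let $f:\mathbb F^M\to\mathbb F$. Suppose that, for uniform $x',x''$, the function $t\mapsto f(x'+tx'')$ has expected distance $\gamma\le1/10$ from the polynomials of degree at most $d$. Then $f$ is within $2\gamma$ of a polynomial of total degree at most $d$.
- **Proofs of proximity [5, 11, 12].** For each $\gamma>0$, there are constants $q$ and $\beta>0$ and a polynomial-time map from Boolean circuits to lists of constraints. Each constraint reads $q$ Boolean variables, which are circuit inputs or auxiliary variables. Every accepted input extends to an assignment satisfying all constraints. If an input has distance at least $\gamma$ from all accepted inputs, every extension violates at least a $\beta$ fraction.
- **Parallel repetition [22].** If a two-player game has value at most $1-\gamma$, the value of its $g$-fold parallel repetition is at most $2^{-cg}$. The constant $c>0$ depends only on $\gamma$ and the sizes of the answer sets.

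Steps 1 and 2 use standard arithmetization, curves and vanishing certificates [2, 4, 6], arranged so that every query can be computed column by column. Step 3 applies the encoded-input idea of [3] to the referee's own coins.

*Step 1: polynomial identities.* Let $n\ge2$ bound $m$ and the size of $B$, and put $d=n^2$. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge\max(c_0d,100nd)$. Its size is polynomial in $n$. Arithmetizing $B$ gives a polynomial $\Psi$ of degree at most $n$, computable in polynomial time, that vanishes at a Boolean input exactly when $B$ is true.

Put $M=4m$. View $x\in\mathbb F^M$ as a $4\times m$ matrix with rows $x^0,\dots,x^3$ and entries $x_1,\dots,x_M$. Let $x^{[i]}$ be the matrix whose four rows all equal $x^i$. A *table* is a map $\Pi:\mathbb F^M\to\mathbb F^{3+2M}$ with components $a_1,a_2,a_3,(h_j)_j,(h_j')_j$. Consider the equations
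$$
\begin{aligned}
a_i(x)&=a_1(x^{[i]})\qquad(i=1,2,3),\\
a_1(x)^2+a_1(x)&=\textstyle\sum_j(x_j^2+x_j)h_j(x),\\
\Psi(x,a_1(x),a_2(x),a_3(x))&=\textstyle\sum_j(x_j^2+x_j)h_j'(x).
\end{aligned} \tag{5}
$$

In a YES instance, let $a_i(x)$ be the multilinear extension of $A$ evaluated at $x^i$. The last two left sides then have degree at most $d$ and vanish on $\{0,1\}^M$. Dividing by the polynomials $x_j^2+x_j$ leaves multilinear remainders that vanish on the cube and are therefore zero. So some table of degree at most $d$ satisfies (5) everywhere.

Conversely, suppose (5) holds everywhere. For $b\in\{0,1\}^m$, let $A(b)$ be the value of $a_1$ on the matrix with all rows $b$. The second line makes $A$ Boolean, and the other lines show that it satisfies $B$. Hence in a NO instance every table of degree at most $d$ fails one of the identities. Each identity has degree at most $nd$, so by the Schwartz–Zippel lemma the table violates (5) on at least a $0.99$ fraction of points.

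*Step 2: a robust test.* Draw $r=(x,x',x'')\in(\mathbb F^M)^3$ uniformly. Fix distinct $t_0,\dots,t_4\in\mathbb F$. Let $\mathcal C_r$ be the curve of degree at most four whose values at these parameters are $x,x^{[1]},x^{[2]},x^{[3]},x'$.

List the points $x'+tx''$ and $\mathcal C_r(t)$, for $t\in\mathbb F$, as $P_1(r),\dots,P_J(r)$, where $J=2|\mathbb F|$. A *view* is a list of $J$ table values. It is *accepted for $r$* if:

- its line part has degree at most $d$ in every component;
- its curve part has degree at most $4d$ in every component;
- its curve entries at $t_0,\dots,t_3$, read as the table values at $x,x^{[1]},x^{[2]},x^{[3]}$, satisfy (5).

In a YES instance, the views of the table from Step 1 are always accepted. In a NO instance, fix any table $\Pi$. Let $\Delta(r)$ be the distance from $(\Pi(P_j(r)))_j$ to the views accepted for $r$, with $\Delta(r)=1$ if there are none. We claim that $\mathbb E\Delta(r)\ge0.01$.

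Suppose not. Then the line part has expected distance at most $0.02$ from degree $d$. By the low-degree test, for each vector $\mathbf c$ the scalar function $\mathbf c\cdot\Pi$ is within $0.04$ of a polynomial $p_{\mathbf c}$ of degree at most $d$. For any scalar $t$, the polynomials $p_{\mathbf c+t\mathbf c'}$ and $p_{\mathbf c}+tp_{\mathbf c'}$ are within $0.12$ of each other, so they are equal. Thus $p_{\mathbf c}=\mathbf c\cdot\mathbf p$ for a table $\mathbf p$ of degree at most $d$. Wherever $\Pi\ne\mathbf p$, a random $\mathbf c$ detects the difference with probability at least $1/2$. Hence $\Pi$ is within $0.08$ of $\mathbf p$.

Now fix an $x$ at which $\mathbf p$ violates (5). Every accepted curve part differs from $\mathbf p\circ\mathcal C_r$, and so differs from it on at least a $1-4d/|\mathbb F|\ge0.98$ fraction of positions. For $t\notin\{t_0,\dots,t_3\}$, the point $\mathcal C_r(t)$ is uniform given $x$, because the coefficient of $x'$ is nonzero. The expected distance between $\Pi\circ\mathcal C_r$ and $\mathbf p\circ\mathcal C_r$ is therefore at most $0.08+4/|\mathbb F|\le0.09$. It follows that
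$$\mathbb E\Delta(r)\ge0.99\cdot\frac{0.98-0.09}{2}>0.01,$$
a contradiction. The claim implies
$$\Pr[\Delta(r)\ge1/200]\ge1/200. \tag{6}$$

*Step 3: one circuit for all $r$.* Let $\mathrm{Enc}$ be an explicit binary linear code of polynomial length $L$ and distance at least $1/4$, such as a Reed–Solomon code concatenated with a Hadamard code. Choose its message length large enough to hold either $r$ or a table value, padded with zeros.

Define a polynomial-size circuit on blocks $u_0,u_1,\dots,u_J$, where $u_0$ has $JL$ bits and the others have $L$ bits. It accepts exactly when $u_0$ consists of $J$ copies of $\mathrm{Enc}(r)$ for some $r$, and $u_1,\dots,u_J$ encode a view accepted for $r$. The circuit does not depend on $r$.

Given any map $\tilde\Pi:\mathbb F^M\to\{0,1\}^L$, consider the input
$$u(r)=\big(\mathrm{Enc}(r)^J,\ \tilde\Pi(P_1(r)),\dots,\tilde\Pi(P_J(r))\big).$$
Let $\Pi(P)$ be a table value whose encoding is nearest to $\tilde\Pi(P)$. The encoding of any other table value has distance at least $1/8$ from $\tilde\Pi(P)$.

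An accepted input that encodes some $r'\ne r$ has distance at least $1/8$ from $u(r)$, because $u_0$ is half of the input. An accepted input that encodes $r$ has distance at least $\Delta(r)/16$. By (6), in a NO instance, $u(r)$ has distance at least $1/3200$ from all accepted inputs with probability at least $1/200$. Apply the proof of proximity to the circuit with $\gamma=1/3200$.

*Step 4: a two-player game.* For each $r$, give the variables *names*. Bit $b$ of block $u_j$, for $j\ge1$, has the name $(b,P_j(r))$. Every other variable $\omega$, including those of $u_0$, has the name $(\omega,r)$. The two kinds of names are marked as different.

The referee draws $r$, a constraint $\chi$, and a position $\iota\in[q]$, uniformly and independently. Player 1 receives $(\chi,r)$ and answers $a\in\{0,1\}^q$. This answer is *valid* if it satisfies $\chi$, agrees with $\mathrm{Enc}(r)^J$ on the variables of $u_0$, and gives equal values to variables with equal names. Player 1's label is $a_\iota$ if the answer is valid, and $\bot$ otherwise.

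Player 2 receives the name of the variable at position $\iota$ and answers one bit, which is its label. The players win if their labels are equal. By the last validity condition, winning depends only on the two questions and the two answers, as parallel repetition requires.

In a YES instance, encode the table from Step 1 and choose a satisfying extension of $u(r)$ for each $r$. Answering by these assignments always wins.

In a NO instance, fix deterministic strategies. Player 2's strategy defines a map $\tilde\Pi$ and, for each $r$, values for the auxiliary variables. With probability at least $\beta/200$, these values together with $u(r)$ violate $\chi$. Player 1's answer is then either invalid or differs from Player 2's value at some position. The value of the game is thus at most $1-\beta/(200q)$.

*Step 5: implementation by a Markov chain.* The chain first draws $(\chi,\iota)$. It signals $\chi$ to Player 1, and the tag $b$ or $\omega$ of the chosen name to Player 2. It then draws the $m$ columns of $r$ one at a time, each uniform in $\mathbb F^{12}$.

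Player 1 receives each column. Player 2 receives the same column if its name is $(\omega,r)$, and the corresponding column of $P_j(r)$ if its name is $(b,P_j(r))$. This is possible because $P_j(r)$ is a fixed linear combination of $x,x',x''$ and the $x^{[i]}$, so each of its columns depends only on the same column of $r$. Each player's signal sequence encodes exactly its question.

Besides $(\chi,\iota)$, the labels depend on $r$ through only two kinds of data:

- At most $q$ bits of $\mathrm{Enc}(r)$. Each is a parity of the bits of $r$, so one stored bit accumulates it.
- The equality pattern among at most $q$ points $P_j(r)$. One stored bit per pair records whether their columns have agreed so far.

The state consists of $(\chi,\iota)$, a clock, the current column, and these constantly many bits. There are polynomially many states, and the tables can be written in polynomial time. Spelling every signal in binary, with a common length $O(\log n)$, makes the signal alphabet constant.

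*Step 6: $k$ players.* Run a constant number $g$ of independent copies in parallel, and take tuples of answers and labels. By parallel repetition, we can choose $g$ so that the value in a NO instance is at most $\delta/k^2$.

Now run $k$ independent copies of this repeated game. Player $i$ acts as Player 1 in copy $i$ and as Player 2 in all other copies. Its label is the tuple of its $k$ labels. The product chain still has polynomial size, and all alphabets have constant size.

In a YES instance, the strategies of Step 4 make all labels equal. In a NO instance, players $i\ne j$ can have equal labels only if they win copy $i$. The other copies are independent of copy $i$, so after fixing them this has probability at most $\delta/k^2$. A union bound over pairs completes the proof. Randomized strategies are averages of deterministic ones and satisfy the same bound. ∎

**Proof of Lemma 2.** Let $W,V,R$ denote all the data drawn after time $\tau$. Let $Y'$ be the team's records through the actions at time $\tau$, and let $Y''$ be its later observations. Later actions affect no observation and are generated from $(Y',Y'')$ using independent randomness. Omitting them changes none of the mutual informations.

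The pair $(Q,Y')$ determines the labels and is independent of $(W,V,R)$. A uniform point $\xi\in[k]^\Lambda$ is missed by all agents with probability $\prod_\ell(1-m_\ell/k)$. At each step the team therefore sees $C\Gamma$ distinct bits of $W$, together with $m$ independent uniform masked messages. Given $W$ and $V$, the remaining randomness is that of the $D$ pads in use. Hence
$$H(Y''\mid Q,Y')=T_1\mathbb E[C\Gamma+sm],\qquad H(Y''\mid Q,Y',W,V)=T_1s\,\mathbb E[D].$$
The second quantity equals $I(R;Y',Y''\mid Q,W,V)=U(K)$. The difference of the two equals $I(W,V;Y',Y''\mid Q)$. Adding $I(Q;Y',Y'')$, which lies in $[0,H(Q)]$, gives $G(K)$. ∎

**Proof of Theorem 1.** *Membership in (a).* Choose a constant $\eta$ with $\rho(\epsilon)/(1+\eta)>\alpha$, and let $\zeta$ be a sufficiently small constant multiple of $\theta/k$. If $\mathrm{OPT}\ge\theta$, then by (2), $G(K)$ exceeds $\alpha\theta$ by a constant multiple of $\theta$. If $\mathrm{OPT}<\alpha\theta$, then $G(K)<\alpha\theta$. Proposition 1 distinguishes these cases in polynomial space.

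*Hardness in (a).* Every language in PSPACE has a private-coin interactive proof with a logarithmic-space, polynomial-time verifier and any constant error $\delta>0$ [10, 23]. Pad the verifier with a clock so that it exchanges symbols at fixed times.

Let one agent's local state be the verifier's configuration. Its actions are the prover's symbols, and its observations are the verifier's symbols. The environment is a single fair bit, which is also the secret, so the nuisance level is $0$. At the last step the agent sees this bit if the verifier has accepted, and a blank otherwise. Then $G$ equals the acceptance probability. Take $\theta=1-\delta$ with $\delta<\alpha(1-\delta)$.

*Membership in (b).* Guess a team of deterministic policy tables, which suffices by Proposition 1. Evaluate $G$ to within $(1-\alpha)\theta/4$ in exponential time, using (4) for $Z$.

*Hardness in (b).* We may assume $\epsilon<1$. For $\epsilon=1$, use any $\epsilon'<1$ with $\rho(\epsilon')<\alpha$. Put
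$$\kappa=1-\frac1e,\qquad\lambda=\frac{\kappa\epsilon}{1-\epsilon},\qquad\text{so that}\qquad\rho(\epsilon)=\frac{\kappa}{1+\lambda}.$$
For a large constant $k$, apply Theorem 3 with $\delta=1/k$. Build the model of Section 5.2 with $s=\lfloor\lambda C/k\rfloor$ and a polynomially bounded $T_1\ge kH(Q)$. Since $C$ and $s$ are constants, the model has polynomial size and the form stated in the theorem. Also $|\Lambda|\ge2$, so $C\ge k^2$.

We first check the nuisance level, for a team of any size $m$ with any policies. Bernoulli's inequality gives $1-m_\ell/k\le(1-1/k)^{m_\ell}$. Together with concavity, this yields
$$\Gamma\ge1-(1-1/k)^m\ge1-e^{-m/k}\ge\kappa m/k.$$
By Lemma 2,
$$U(K)\le T_1sm\le T_1C\lambda\frac mk\le\frac\lambda\kappa G(K)=\frac{\epsilon}{1-\epsilon}G(K).$$
Since $F=G+U$, this says that $U(K)\le\epsilon F(K)$.

In a YES instance, equal labels give $\Gamma=1$ and $D=1$. Thus
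$$\mathrm{OPT}\ge\theta:=T_1\big(C+(k-1)s\big)\ge T_1C\Big(1+\lambda-\frac{1+\lambda}k\Big).$$

In a NO instance, with probability at least $1-1/k$ we have $D=k$ and $\Gamma=1-(1-1/k)^k$. In all cases $C\Gamma+s(k-D)\le C(1+\lambda)$. Using $H(Q)\le T_1/k$, Lemma 2 gives
$$\mathrm{OPT}\le T_1C\Big(1-(1-1/k)^k+\frac{2+\lambda}k\Big).$$
The ratio of these two bounds tends to $\kappa/(1+\lambda)=\rho(\epsilon)<\alpha$ as $k$ grows. For a sufficiently large constant $k$, every NO instance therefore has $\mathrm{OPT}<\alpha\theta$. ∎

**Proof of Proposition 3.** Apply Theorem 3 with two players and error $\delta/2$.

(i) The agents store their answers as in Section 5.2. After the game, the environment draws independent fair bits $Z$ and $(R_\ell)_{\ell\in\Lambda}$. Agent 1 observes $R_{\ell_1}$, and agent 2 observes $Z\oplus R_{\ell_2}$. In a YES instance, the sum of these observations is $Z$, so $\mathrm{OPT}=1$. In a NO instance, let $Y$ be the joint record. Since $Z$ is independent of $Q$,
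$$I(Z;Y)\le I(Z;Y\mid Q)=\Pr[\ell_1=\ell_2]\le\delta.$$

(ii) The agents have no local states. The transition at time $\tau$ tests whether the labels are equal and records only the outcome. If they are equal, the system produces $T_1$ fresh fair bits, one per step, which both agents observe. Otherwise it stays in an absorbing state.

In a YES instance the agents obtain at least $T_1$ bits. In a NO instance the entire state trajectory has entropy at most $H(Q)+1+\delta T_1/2$. This is less than $\delta T_1$ for a polynomially bounded $T_1>2(H(Q)+1)/\delta$. ∎
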